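# Optimal Recursive Sketches for the Tree Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how faithfully vectors can represent the similarity of hierarchical objects. The objects are trees of height $h$ with at most $b$ unordered children per node, compared by the recursive matching distance that underlies the Tree Mover's Distance for graph neural networks. We prove that the optimal distortion of an embedding into $L_1$ is $(\Theta(\log b))^h$, and that it is exponential in $h$ even for binary trees. The upper bound is a recursive sketch that stores differences of means in the buckets of a locality sensitive hash. Already for $h=1$, it embeds the earth mover's distance on $b$-point multisets with the optimal distortion $O(\log b)$, independently of dimension and aspect ratio. The lower bound comes from concatenated quantum codes. It applies to every encoder, and it extends to arbitrary $s$-bit sketches with a loss of a factor $O(s)$.

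## 1 Introduction

How much does a vector forget about a hierarchy? A scene consists of objects, the objects consist of parts, and at no level do the components come in a preferred order. The natural way to compare two such structures is to match their components as well as possible, and to compare the matched components in the same way. Learning systems instead encode each structure separately and compare the encodings. Recursive sketches of modular networks [10] do this, as do message passing graph networks. Each level of encoding distorts similarity somewhat, and we would like to know whether these losses have to multiply.

Earlier work leaves this question open. The guarantees for the recursive sketches of [10] are stated at constant depth. For graph networks, Chuang and Jegelka [8] formalized recursive matching as the Tree Mover's Distance. Later work designed networks that are bi-Lipschitz for this distance, in expectation [9] or uniformly [18], but did not determine the best possible distortion. To our knowledge, it was not known even for binary trees whether distortion polynomial in the depth is achievable.

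In this work we show that the losses must multiply, and we find the loss per level up to an absolute constant. The least distortion $D$ with which trees of height $h$ and branching $b\ge2$ embed into $L_1$ satisfies

$$
\max\Big\{(9/7)^{\lfloor h/6\rfloor},\ \Big(\frac{\log b}{200}\Big)^{h}\Big\}\ \le\ D\ \le\ (20\log b)^h .
$$

Logarithms are in base 2. Changing the norm does not avoid the exponential loss, unless the dimension is exponential in $h$. In particular, binary trees with $N$ nodes require distortion $\Omega(N^{0.06})$ in $L_1$.

The closest theoretical work concerns a single level, which is the earth mover's distance (EMD). Building on random tree embeddings [6, 12], Andoni, Indyk and Krauthgamer [1] embedded $b$-point subsets of $\{0,1\}^k$ with distortion $O(\log b\log k)$. Their method also gives data-independent hashing with approximation $O(\log^2b)$. Approximation $\tilde O(\log b)$ was later obtained from a tree whose edge weights depend on both multisets [7], and from hashing tuned to a data set [13]. Neither construction is an embedding. We use the same kind of random partition, and we take from [7] the idea of charging a tree edge according to the points that actually pass through it.

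On the negative side, Khot and Naor [14] proved an $\Omega(\log b)$ bound for EMD using Fourier analysis on quotients of the cube by codes. Fourier arguments for sketching lower bounds appear in [1, 2]. The bound for EMD is logarithmic in the number of points, which for $b^h$ leaves gives only $h\log b$. We adapt these arguments to a quantity that multiplies across levels.

### 1.1 Overview of the construction

Every node computes its sketch from the multiset of its children's sketches:

$$
\text{child sketches}\xrightarrow{\ \text{hash}\ }\text{nested buckets}\xrightarrow{\ \text{average}\ }\text{means}\xrightarrow{\ \text{subtract}\ }\text{parent sketch}.
$$

Classical embeddings store a weighted count in each bucket, and so they pay for every scale. We store a vector: the mean of the points in the bucket minus the mean of the points in the enclosing bucket. Each point is a telescoping sum of these vectors, so distances never shrink. A scale costs something only to the extent that buckets lose points there. The logarithm of a bucket's population can fall by at most $\log b$ in total, which bounds the expansion.

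For the lower bound, we observe that an unordered node can identify all shifts of its input by the words of a small linear code. A deep tree can therefore represent a quotient by a concatenated code. We choose the code so that one particular shift moves the tree a long way, while every parity that detects this shift involves many coordinates. These two requirements are the two distances of a quantum CSS code [5, 17], and both multiply under concatenation [15].

## 2 Tree distances and sketches review

All vectors are finitely supported elements of $\mathbb R^I$ for a countable set $I$, and $\|\cdot\|$ is the $\ell_1$ norm. For multisets $A,B$ of equal size in a metric space, $\mathrm{EMD}(A,B)$ is the least total distance of a bijection between them. Common points cancel:

$$
\mathrm{EMD}(A+Z,B+Z)=\mathrm{EMD}(A,B). \tag{1}
$$

Indeed, replacing the pairs $(x,z),(z,y)$ by $(z,z),(x,y)$ never increases the cost.

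**Definition 2.1 (Tree distance [8]).** Let $\mathcal T_{b,h}$ be the set of complete $b$-ary rooted trees of height $h$ with an attribute vector at every node, considered up to reordering of children. Write $a(T)$ for the attribute of the root and $\mathrm{ch}(T)$ for the multiset of its child subtrees. Define

$$
d(T,T')=\|a(T)-a(T')\|+\mathrm{EMD}\big(\mathrm{ch}(T),\mathrm{ch}(T')\big),
$$

where the second term is absent at height $0$.

Equivalently, $d(T,T')$ is the minimum, over isomorphisms of the underlying rooted trees, of the total distance between corresponding attributes. It is a metric. Incomplete trees are padded with *blank* subtrees, whose attributes are all zero. By (1) and induction, extra padding does not change $d$. Weights that depend on the level can be absorbed into the attributes.

**Definition 2.2 (Distortion).** A map $\phi$ into a normed space has distortion at most $D$ if, after rescaling, the distance between $\phi(T)$ and $\phi(T')$ lies between $d(T,T')$ and $D\cdot d(T,T')$ for all $T,T'$.

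A random map into $\ell_1$ whose expected distances satisfy these bounds is a deterministic map into $L_1$: regard $\phi(T)$ as a function of the randomness and the coordinate.

**Definition 2.3 (Bit sketch).** Fix a scale $r>0$. An $s$-bit sketch with approximation $D\ge1$ is a random map $\sigma:\mathcal T_{b,h}\to\{0,1\}^s$ together with a decoder that knows the randomness. Given $\sigma(T)$ and $\sigma(T')$, the decoder must answer "near" if $d(T,T')\le r$ and "far" if $d(T,T')>Dr$, in each case with probability at least $2/3$.

### 2.1 Principles of the sketch

1. **Nested buckets.** A *cut* $(i,\theta)\in I\times\mathbb R$ separates $x$ from $y$ if exactly one of $x_i,y_i$ exceeds $\theta$. The cuts separating $x$ from $y$ have total length $\|x-y\|$. Let cuts arrive in time according to a Poisson process $\Pi$ of unit intensity on $I\times\mathbb R\times(0,\infty)$. Two points share a bucket at time $t$ if no cut that has arrived by then separates them. *Level* $j\in\mathbb Z$ means time $t_j=2^{j+U}$, where $U$ is uniform on $[0,1]$ and independent of $\Pi$. Appendix A gives the details.

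2. **Increments.** For a point $x$ of a multiset $A$, let $c^A_j(x)$ be the mean of the points of $A$ in the level-$j$ bucket of $x$. Its *increment* is $\Delta^A_j(x)=c^A_j(x)-c^A_{j-1}(x)$. Points in the same level-$j$ bucket have the same increment. Only finitely many increments are nonzero, and
$$
x=\mathrm{mean}(A)+\sum_j\Delta^A_j(x). \tag{2}
$$

3. **Slots.** Every bucket of every level has $b$ slots, each of which is a separate copy of the coordinate set $I$. A bucket fills one slot for each of its points.

> **Algorithm 1: The aggregation map $F$.**
> **Input:** a multiset $A$ of $b$ vectors, and the shared randomness $(\Pi,U)$.
> 1. Write $\sum_{x\in A}x$ into a reserved slot.
> 2. For each level and each of its buckets that contains $n\ge1$ points of $A$, write their common increment into the first $n$ slots of the bucket.
> 3. Set all other slots to zero, and output the concatenation $F(A)$ of all slots.

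## 3 Flat multisets and sketch v0

We begin with a single multiset. Sketch v0 is the map $F$.

**Theorem 3.1.** *Let $b\ge2$. Almost surely, $\|F(A)-F(B)\|\ge\mathrm{EMD}(A,B)$ for all multisets $A,B$ of $b$ vectors. For each such pair,*

$$
\mathbb E\|F(A)-F(B)\|\le 20\log b\cdot\mathrm{EMD}(A,B).
$$

Let $n_v(A)$ be the number of points of $A$ in bucket $v$. Call a bijection between $A$ and $B$ *tight* if, for every $v$, exactly $\min\{n_v(A),n_v(B)\}$ of its pairs have both points in $v$. Tight bijections exist. Start from a level that separates all distinct points of $A+B$ and move to coarser levels, matching as many leftover points as possible inside each bucket.

For $x\in A$ and $y\in B$, put

$$
\mathrm{cost}_j(x,y)=
\begin{cases}
\|\Delta_j^A(x)-\Delta_j^B(y)\| & \text{if } x,y \text{ share a level-}j\text{ bucket},\\
\|\Delta_j^A(x)\|+\|\Delta_j^B(y)\| & \text{otherwise.}
\end{cases}
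$$

**Claim 3.2.** *For every tight bijection $\pi$,*

$$
\|F(A)-F(B)\|=b\,\|\mathrm{mean}(A)-\mathrm{mean}(B)\|+\sum_{(x,y)\in\pi}\sum_j\mathrm{cost}_j(x,y)\ \ge\ \mathrm{EMD}(A,B).
$$

*Proof.* In bucket $v$, the first $\min\{n_v(A),n_v(B)\}$ slots each contribute the distance between the two increments. They correspond to the pairs with both points in $v$. Every other occupied slot contributes the norm of one increment, and corresponds to a point whose partner lies outside $v$. This proves the identity. By (2),

$$
\|x-y\|\le\|\mathrm{mean}(A)-\mathrm{mean}(B)\|+\sum_j\mathrm{cost}_j(x,y).
$$

Summing over $\pi$ gives the inequality. ∎

The factor $\log b$ comes from the next lemma. It is a pointwise form of the entropy argument used in pinning lemmas such as that of [16].

**Lemma 3.3.** *Let $x$ belong to a finite multiset $A$. Let $g_A(t)$ be the expected distance from $x$ to the mean of the points of $A$ that share its bucket at time $t$. Then $\int_0^\infty g_A(t)\,dt\le\ln|A|$.*

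*Proof.* We use induction on $|A|$. If all points equal $x$, the integral is zero. Otherwise, let $\lambda\in(0,\infty)$ be the total length of the cuts that separate $x$ from some point of $A$. The first such cut $\omega$ is uniform among them and arrives after expected time $1/\lambda$. Let $q(\omega)\in(0,1)$ be the fraction of $A$ that it separates from $x$.

Until this arrival, the distance from $x$ to the mean is at most

$$
\frac1{|A|}\sum_{y\in A}\|x-y\|=\lambda\,\mathbb E\,q(\omega).
$$

Afterwards the process restarts with the remaining $(1-q(\omega))|A|$ points. The integral is therefore at most

$$
\mathbb E\big[q(\omega)+\ln\big((1-q(\omega))|A|\big)\big]\le\ln|A|. \qquad ∎
$$

**Lemma 3.4.** *If $B$ is obtained from $A$ by replacing one point $x$ with $x'$, then $\mathbb E\|F(A)-F(B)\|\le20\log b\cdot\|x-x'\|$.*

The proof is in Appendix B. To deduce Theorem 3.1, take an optimal bijection between $A$ and $B$, replace the points one at a time, and apply the triangle inequality. The lower bound is Claim 3.2.

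## 4 Hierarchical inputs and sketch v1

We now apply v0 at every node. Draw independent copies $F_1,\dots,F_h$ of the aggregation map, each on the coordinate set produced at the previous height. All nodes of height $\ell$ use the same $F_\ell$. Sketch v1 is defined by

$$
\phi_0(T)=a(T),\qquad
\phi_\ell(T)=\Big(a(T),\ F_\ell\big(\{\phi_{\ell-1}(S):S\in\mathrm{ch}(T)\}\big)\Big).
$$

**Theorem 4.1.** *Let $K=20\log b$. Almost surely, $\|\phi_h(T)-\phi_h(T')\|\ge d(T,T')$ for all $T,T'\in\mathcal T_{b,h}$. For each pair,*

$$
\mathbb E\|\phi_h(T)-\phi_h(T')\|\le K^h\,d(T,T').
$$

*Hence $\mathcal T_{b,h}$ embeds into $L_1$ with distortion at most $K^h$. If every attribute has at most $M$ nonzero coordinates, then $\phi_h(T)$ has at most $b^{3h}M$.*

*Proof.* We use induction on $h$, the case $h=0$ being immediate. The map $\phi_{h-1}$ does not decrease distances, so it does not decrease the EMD between the multisets of children. Theorem 3.1 then gives the lower bound.

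For the upper bound, fix an optimal bijection $\pi$ between $\mathrm{ch}(T)$ and $\mathrm{ch}(T')$. Conditionally on $\phi_{h-1}$, Theorem 3.1 bounds the expected distance by

$$
\|a(T)-a(T')\|+K\sum_{(S,S')\in\pi}\|\phi_{h-1}(S)-\phi_{h-1}(S')\|.
$$

The expectation of this quantity is at most $K^h d(T,T')$. The blank tree maps to zero, so every $\phi_h(T)$ is integrable.

Finally, a point has a nonzero increment only at a level where its bucket loses a point. Thus at most $b(b-1)+1$ slots are nonzero. Each is supported on the union of the supports of the $b$ inputs. Counting the root attribute too, the bound on the support grows by a factor of at most $b(b(b-1)+1)+1\le b^3$ per height. ∎

In particular, the sketch determines the tree, and its number of nonzero coordinates is polynomial in the size of the padded tree. If only a comparison is needed, it can be compressed much further.

**Corollary 4.2.** *For every $t>0$ there is a data-independent random hash $H$ on $\mathcal T_{b,h}$ such that*

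$$
e^{-tK^h d(T,T')}\le\Pr[H(T)=H(T')]\le e^{-t\,d(T,T')}.
$$

*At every scale there is a two-bit sketch with approximation $30K^h$.*

*Proof.* Let $H(T)$ be the bucket of $\phi_h(T)$ at time $t$ under a fresh process of cuts. The collision probability is $\mathbb E\,e^{-t\|\phi_h(T)-\phi_h(T')\|}$. Theorem 4.1 and Jensen's inequality give the two bounds.

At scale $r$, take $t=1/(10K^hr)$ and assign two independent random bits to each bucket. Answer "near" when the bits agree. Near pairs agree with probability at least $0.9$, and far pairs with probability at most $e^{-3}+1/4<1/3$. ∎

## 5 Beyond v1: Encoders without structural restrictions

An encoder that sees the whole tree at once might hope to pay less than a factor at every level. We show that it cannot. The hard instances use two definitions, in which $|x|$ denotes Hamming weight.

**Definition 5.1 (Marked code).** For a linear code $C\subseteq\mathbb F_2^n$, put $|x|_C=\min_{c\in C}|x+c|$. A *marked code* is a pair $(C,y)$ with $y\notin C$. Its two distances and its *gain* are

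$$
\alpha=|y|_C,\qquad
\beta=\min\{|u|:u\in C^\perp,\ \langle u,y\rangle=1\},\qquad
\gamma=\frac{\alpha\beta}{n}.
$$

**Definition 5.2 (Realization).** A code $C\subseteq\mathbb F_2^n$ is *realized at height $h$* if there are $\kappa>0$ and a map $T:\mathbb F_2^n\to\mathcal T_{b,h}$, with nonzero attributes only at the leaves, such that

$$
d(T(x),T(x'))=\kappa\,|x+x'|_C\qquad\text{for all }x,x'.
$$

The main result of this section is the following.

**Theorem 5.3.** *Let $b\ge2$ and $\Lambda(b,h)=\max\{(9/7)^{\lfloor h/6\rfloor},((\log b)/200)^h\}$.*

*(a) Every embedding of $\mathcal T_{b,h}$ into $L_1$ has distortion at least $\Lambda(b,h)$.*

*(b) Every embedding into a $k$-dimensional normed space has distortion at least $\Lambda(b,h)/\sqrt k$.*

*(c) Every sketch with $s\ge1$ bits and approximation $D$ satisfies $sD\ge\Lambda(b,h)/54$.*

### 5.1 Codes as trees

The following lemma, proved in Appendix C, reduces the theorem to realizing a code of large gain. Unlike the argument of [14], it allows $C^\perp$ to contain light words, provided that they do not detect $y$. This matters because the duals of concatenated codes contain many light words.

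**Lemma 5.4.** *Suppose that $(C,y)$ has gain $\gamma$ and $C$ is realized at height $h$. Then every embedding of the realizing trees into $L_1$ has distortion at least $\gamma$. Every sketch for $\mathcal T_{b,h}$ with $s\ge1$ bits and approximation $D$ satisfies $sD\ge\gamma/54$.*

The zero code of any length is realized at height $0$, by using $x\in\{0,1\}^n$ as the attribute. One additional level can both enlarge a code and take a power of it.

**Claim 5.5.** *Suppose that $C$ is realized at height $h$ and has index $q$ in a linear code $C'\supseteq C$. If $mq\le b$, then $(C')^m$ is realized at height $h+1$.*

*Proof.* Let $T^{(1)},\dots,T^{(m)}$ be copies of the realization that use disjoint sets of attribute coordinates. Let $G$ be a set of representatives for $C'/C$. Map $(x_1,\dots,x_m)$ to a root with attribute zero and children

$$
\{T^{(i)}(x_i+g):\ i\in[m],\ g\in G\},
$$

padded with blanks.

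Fix $i$ and compare the $q$ children for $x_i$ with the $q$ children for $x_i'$. Every pair is at distance at least $\kappa|x_i+x_i'|_{C'}$. Choose $g^*\in C'$ that minimizes $|x_i+x_i'+g^*|$, and match $g$ with the representative of $g+g^*$. This attains the bound for every pair, so the EMD of the two groups is $q\kappa|x_i+x_i'|_{C'}$.

Matching group by group shows that the new trees are at distance at most $q\kappa\sum_i|x_i+x_i'|_{C'}$. Conversely, the cost of any isomorphism is the sum of its costs on the $m$ coordinate sets. On the $i$th set, all children outside group $i$ are blank. By (1), the cost on that set is at least $q\kappa|x_i+x_i'|_{C'}$. ∎

Taking $m=q=1$ shows that the height of a realization can always be increased. Setting blocks to zero shows that a realization of $C^m$ gives one of $C^{m'}$ for every $m'\le m$.

### 5.2 Incrementally adding a level

Let $(Q,z)$ be a marked code of length $m$ and let $(C,y)$ be one of length $n$. Their concatenation is

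$$
C^\star=C^m+\{(g_1y,\dots,g_my):g\in Q\},\qquad y^\star=(z_1y,\dots,z_my).
$$

The next claim is the standard distance bound for concatenated codes.

**Claim 5.6.** *The code $C^m$ has index $|Q|$ in $C^\star$, and the gain of $(C^\star,y^\star)$ is at least the product of the two gains.*

*Proof.* The first statement holds because $y\notin C$. Let $\alpha_0,\beta_0$ be the distances of $(Q,z)$, and let $\alpha,\beta$ be those of $(C,y)$.

For a word of $y^\star+C^\star$, there is $g\in Q$ such that block $i$ lies in $(z_i+g_i)y+C$ for every $i$. At least $\alpha_0$ blocks then lie in $y+C$, so the word has weight at least $\alpha_0\alpha$.

Now let $u=(u_1,\dots,u_m)$ be orthogonal to $C^\star$, with $\langle u,y^\star\rangle=1$. Every $u_i$ lies in $C^\perp$. The word $(\langle u_i,y\rangle)_{i\le m}$ lies in $Q^\perp$ and has inner product $1$ with $z$. Hence $\langle u_i,y\rangle=1$ for at least $\beta_0$ blocks, and $|u|\ge\beta_0\beta$. The length is $mn$, so the claim follows. ∎

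**Claim 5.7.** *For every odd $m\ge17$ there is a marked code $(Q,z)$ of length $m$ with $|Q|=2^{(m-1)/2}$ and gain at least $m/100$.*

This is the usual random coding bound [5]. A proof is included in Appendix C.

*Proof of Theorem 5.3.* Start from $C_0=\{0\}\subset\mathbb F_2$ and $y_0=1$, which has gain $1$. Obtain $(C_{j+1},y_{j+1})$ by concatenating a fixed $(Q,z)$ with $(C_j,y_j)$. We make two choices of $(Q,z)$.

The first is the Steane code [17]. Here $Q$ is the dual of the $[7,4,3]$ Hamming code and $z$ is the all-ones word. Both $z+Q$ and $\{u\in Q^\perp:\langle u,z\rangle=1\}$ consist of the Hamming codewords of odd weight. Thus $|Q|=8$ and the gain is $3\cdot3/7$.

Suppose $C_j$ is realized. Three applications of Claim 5.5 with $(m,q)=(2,1)$ realize $C_j^8$, and hence $C_j^7$. Three more with $(m,q)=(1,2)$ realize $C_{j+1}$. So for every $b\ge2$ we realize gain at least $(9/7)^{\lfloor h/6\rfloor}$ at height $h$.

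For the second choice we may assume $\log b\ge200$, since otherwise the second term of $\Lambda$ is at most $1$. Let $m$ be the largest odd integer not exceeding $\log b$, and take $(Q,z)$ from Claim 5.7. Then $m|Q|\le2^m\le b$, and the gain is at least $(\log b)/200$. The code $C_0^m$ is realized at height $0$. If $C_j^m$ is realized at height $j$, then Claim 5.5 with $C'=C_{j+1}$ realizes $C_{j+1}^m$ at height $j+1$. Thus $C_h$ is realized at height $h$, with gain at least $((\log b)/200)^h$.

Lemma 5.4 now gives (a) and (c). By John's theorem, a $k$-dimensional normed space embeds into Euclidean space with distortion $\sqrt k$, and Euclidean space embeds isometrically into $L_1$ (see [3]). So (b) follows from (a). ∎

**Remark 5.8.** The lower bounds hold for scalar attributes, with $h-1$ in place of $h$. Start the realization from the zero code of length one, which costs at most one extra level. Every leaf other than padding then carries $\xi e_p$, for a bit $\xi$ and a coordinate $p\ge1$. Replace this vector by the number $3p+\xi$. No isomorphism becomes cheaper. The optimal isomorphisms built in Claim 5.5 preserve $p$ and match padding to padding, so their costs are unchanged.

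## 6 Graph networks

The depth-$L$ *computation tree* of a vertex $v$ carries the attribute of $v$ at its root. Its children are the depth-$(L-1)$ computation trees of the neighbors of $v$. This tree contains everything that $L$ rounds of message passing can see from $v$. The Tree Mover's Distance $\mathrm{TMD}_L$ between two graphs is the EMD between their multisets of computation trees, padded with blanks [8]. We use unit level weights and undirected graphs.

**Corollary 6.1.** *(a) For vertices of graphs of maximum degree $b\ge3$, compared through their depth-$L$ computation trees, the optimal distortion into $L_1$ lies between $\Lambda(b-1,L)$ and $(20\log b)^L$.*

*(b) For graphs with at most $n\ge2$ vertices and maximum degree $b\ge2$, $\mathrm{TMD}_L$ embeds into $L_1$ with distortion at most $20\log n\cdot(20\log b)^L$.*

*(c) For $b\ge2$ and graphs with at most $4b^h$ vertices and maximum degree $2b$, every embedding of $\mathrm{TMD}_{2h}$ into $L_1$ has distortion at least $\frac12((\log b)/1600)^h$.*

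The proof is in Appendix D. The upper bounds are attained by message passing with $F$ as the aggregation and readout. By (c), for a sufficiently large constant degree and logarithmically many rounds, every graph embedding into $L_1$ has distortion polynomial in the number of vertices. This holds regardless of architecture, width or training.

## 7 Discussion and Future Work

Each level of an unordered hierarchy costs a factor $\Theta(\log b)$ in distortion. A sketch computed from the leaves upward attains this rate, and access to the whole tree does not improve it. The lower bound concerns the matching distance. It does not apply to weaker requirements, such as detecting a shared object from an inner product as in [10].

Some quantitative questions remain. We have not determined the exact base of the exponential for a given $b$. For whole graphs, Corollary 6.1 places the exponent of $\log b$ between $L/2$ and $L$, apart from the readout factor. Finally, although two bits suffice for the final comparison, the intermediate sketches can have size polynomial in the subtree. It would be interesting to attain the optimal rate with messages of polylogarithmic size.

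## Appendix A. Locality sensitive hashing

The buckets of Section 2.1 are a continuous version of bit sampling [11]. Two points share a bucket at time $t$ with probability $e^{-t\|x-y\|}$.

Almost surely, every bounded interval of every coordinate receives finitely many cuts in finite time, and every open interval eventually receives a cut. We work on this event. Any finite set of vectors then lies in one bucket at all sufficiently coarse levels, and its distinct points lie in distinct buckets at all sufficiently fine levels. This justifies (2).

Enumerate the points of $\Pi$. Name the level-$j$ bucket of $x$ by $j$ together with the finite set of indices of the cuts that arrive by time $t_j$ and separate $x$ from $0$. These names range over a fixed countable set. Thus $F(A)$ is again a finitely supported vector on a countable coordinate set, and $F$ can be iterated.

We also use the Mecke equation [4, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\mu$ and a measurable $\Psi\ge0$,

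$$
\mathbb E\sum_{p\in\Pi}\Psi(p,\Pi)=\int\mathbb E\,\Psi(p,\Pi\cup\{p\})\,d\mu(p). \tag{3}
$$

## Appendix B. Sketch v0

*Proof of Lemma 3.4.* Write $A=Z+\{x\}$ and $B=Z+\{x'\}$, and assume $\delta=\|x-x'\|>0$. The bijection that fixes $Z$ and pairs $x$ with $x'$ is tight, so the identity in Claim 3.2 applies to it. The term involving the means equals $\delta$. Let $J$ be the first level at which $x$ and $x'$ are separated.

**Levels $j<J$.** Let $n_j$ be the number of points of $A$ in the common bucket of $x$ and $x'$. The replacement shifts the mean of this bucket by $(x'-x)/n_j$, and it changes no other mean at this level.

Each of the $n_j$ pairs in the bucket has cost $\delta(1/n_j-1/n_{j-1})$. Each of the $n_{j-1}-n_j$ pairs that have just left it has cost $\delta/n_{j-1}$. All other pairs have cost zero. The level therefore contributes

$$
2\delta\Big(1-\frac{n_j}{n_{j-1}}\Big)\le2\delta\ln\frac{n_{j-1}}{n_j}.
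$$

These contributions sum to at most $2\delta\ln b$.

**Levels $j\ge J$.** For all $j$, define

$$
R_j=\|x-c_j^A(x)\|,\qquad R_j'=\|x'-c_j^B(x')\|,\qquad
E_j=\sum_{y\in Z}\|c_j^A(y)-c_j^B(y)\|.
$$

The previous case gives $E_{J-1}\le\delta$.

For $j\ge J$, the bucket of $x$ loses $x$, and a different bucket gains $x'$. Removing $x$ from a bucket with $n\ge2$ points moves the mean by $R_j/(n-1)$, and this affects $n-1$ points of $Z$. If $n=1$, then $R_j=0$ and no point of $Z$ is affected. The same reasoning applies to $x'$, so $E_j=R_j+R_j'$.

At level $j\ge J$, the pairs from $Z$ cost at most $E_j+E_{j-1}$ in total. The pair $(x,x')$ costs at most $R_j+R_{j-1}+R_j'+R_{j-1}'$. Adding all contributions gives

$$
\|F(A)-F(B)\|\le2\delta+2\delta\ln b+4\sum_{j\ge J-1}(R_j+R_j'). \tag{4}
$$

**Taking expectations.** Let $S$ be the set of cuts separating $x$ from $x'$, which has total length $\delta$. For $\omega\in S$, let $A_\omega$ consist of the points of $A$ that $\omega$ does not separate from $x$. In particular, $x\in A_\omega$.

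Fix $U$. The event $j\ge J-1$ says that some cut of $S$ arrives by time $t_{j+1}=2t_j$. We bound its indicator by the number of such arrivals and apply (3).

Suppose a cut $\omega\in S$ is inserted at a time in $(0,t_j]$. Then $R_j$ is computed from $A_\omega$ in place of $A$, so its expectation is $g_{A_\omega}(t_j)$. A cut inserted at a time in $(t_j,2t_j]$ does not affect $R_j$. Therefore

$$
\mathbb E\big[\mathbf 1_{j\ge J-1}R_j\mid U\big]\le\int_S t_j\big(g_{A_\omega}(t_j)+g_A(t_j)\big)\,d\omega .
$$

For any measurable $g\ge0$,

$$
\mathbb E_U\sum_jt_j\,g(t_j)=\int_{\mathbb R}2^ug(2^u)\,du=\frac1{\ln2}\int_0^\infty g(t)\,dt.
$$

Lemma 3.3 now gives $\mathbb E\sum_{j\ge J-1}R_j\le2\delta\log b$. By symmetry, the same bound holds for $R_j'$. Substituting in (4) and using $b\ge2$,

$$
\mathbb E\|F(A)-F(B)\|\le\delta\,(2+2\ln b+16\log b)\le20\,\delta\log b. \qquad ∎
$$

## Appendix C. The lower bound

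*Proof of Lemma 5.4.* The tree $T(x)$ depends only on the coset $x+C$. Hence any real function of $T(x)$, viewed as a function $f$ on $\mathbb F_2^n$, has Fourier coefficients $\hat f(u)=\mathbb E_xf(x)(-1)^{\langle u,x\rangle}$ supported on $C^\perp$. Throughout, $x$ is uniform.

**Embeddings.** By Parseval's identity and the definition of $\beta$,

$$
\beta\,\mathbb E\,(f(x+y)-f(x))^2
=4\beta\sum_{\langle u,y\rangle=1}\hat f(u)^2
\le4\sum_u|u|\,\hat f(u)^2
=\sum_{i=1}^n\mathbb E\,(f(x+e_i)-f(x))^2 .
$$

For $\{0,1\}$-valued $f$, the squares equal absolute values. Let $\phi$ be a map into $L_1$. Apply the inequality to the indicator that a given coordinate of $\phi(T(x))$ exceeds a given threshold, and integrate over coordinates and thresholds. This gives

$$
\beta\,\mathbb E\|\phi(T(x+y))-\phi(T(x))\|\le\sum_{i=1}^n\mathbb E\|\phi(T(x+e_i))-\phi(T(x))\|.
$$

Suppose $\phi$ has distortion $D$ and is scaled as in Definition 2.2. The left side is at least $\beta\kappa\alpha$, and the right side is at most $nD\kappa$. Thus $D\ge\gamma$.

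**Bit sketches.** Put $r_0=\alpha/(3D)$, and rescale the attributes so that the scale of the sketch is $r=\kappa r_0$. Let $\eta\in\mathbb F_2^n$ have independent coordinates, each equal to $1$ with probability $p=\alpha/(36Dn)$. Consider the two random pairs

$$
\big(T(x),T(x+\eta)\big)\qquad\text{and}\qquad\big(T(x),T(x+\eta+y)\big).
$$

By Markov's inequality, $|\eta|\le r_0$ with probability at least $11/12$. In that event the first pair is near. The second is far, since $|\eta+y|_C\ge\alpha-r_0>Dr_0$. So the probabilities of the answer "near" on the two pairs differ by at least

$$
\frac{11}{12}\cdot\frac13-\frac1{12}=\frac29 .
$$

Fix the randomness of the sketch and the decoder so that this gap persists.

Split according to the value $w$ of the first sketch. The indicator of the answer "near" on $(T(x),T(x'))$ takes the form $\sum_{w\in\{0,1\}^s}f_w(x)g_w(x')$, where $f_w$ and $g_w$ are $\{0,1\}$-valued and constant on cosets of $C$. For each $w$, the expectations of $f_wg_w$ on the two pairs differ by

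$$
2\,\Big|\sum_{\langle u,y\rangle=1}\hat f_w(u)\,\hat g_w(u)\,(1-2p)^{|u|}\Big|\le2e^{-2p\beta}=2e^{-\gamma/(18D)},
$$

by the Cauchy–Schwarz inequality and Parseval's identity. Hence $2/9\le2^{s+1}e^{-\gamma/(18D)}$. It follows that $\gamma/(18D)\le s\ln2+\ln9\le3s$. ∎

*Proof of Claim 5.7.* Write $m=2k+1$. Choose a uniformly random ordered basis $v_1,\dots,v_m$ of $\mathbb F_2^m$, with dual basis $v_1^*,\dots,v_m^*$. Put $Q=\mathrm{span}(v_1,\dots,v_k)$ and $z=v_{k+1}$. The two distances are the minimum weights of

$$
v_{k+1}+\mathrm{span}(v_1,\dots,v_k)\qquad\text{and}\qquad v_{k+1}^*+\mathrm{span}(v_{k+2}^*,\dots,v_m^*).
$$

Each of these $2^{k+1}$ vectors is uniform among the nonzero vectors. The binary entropy of $1/10$ is below $0.47$, so each has weight less than $m/10$ with probability at most $2^{-0.53m}$. For $m\ge17$ we have $2^{(m+1)/2-0.53m}<1$. Some choice of basis therefore makes both distances at least $m/10$, and the gain at least $m/100$. ∎

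## Appendix D. Graph networks

*Proof of Corollary 6.1.* The upper bound in (a) is Theorem 4.1. For (b), pad the multiset of vertex sketches to size $n$ with zeros, and apply an independent copy of $F$ for multisets of size $n$. The argument of Theorem 4.1 gives the bound.

For the lower bound in (a), take the trees used to prove Theorem 5.3 for $\mathcal T_{b-1,L}$, and regard them as undirected graphs. Their maximum degree is at most $b$, and only their leaves have nonzero attributes. Nodes of a computation tree correspond to walks. A walk of length at most $L$ from the root reaches a leaf only if it always moves downward. So the computation tree of the root is the original tree with extra blank subtrees, and all distances are preserved.

For (c), take the finite family of trees used to prove Theorem 5.3 for $\mathcal T_{b,h}$. For each tree $T$, form a graph $G(T)$ by identifying its root $o$ with the root of a blank complete $b$-ary tree of height $h$. This graph has at most $4b^h$ vertices and maximum degree $2b$.

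Number its layers $1,\dots,2h+1$, from the leaves of $T$ to the leaves of the blank copy. In a new attribute coordinate, give each vertex a tag equal to $M$ times its layer number, where $M$ is large. We claim that

$$
b^h\,d(T,T')\le\mathrm{TMD}_{2h}(G(T),G(T'))\le2\cdot8^hb^h\,d(T,T'). \tag{5}
$$

An optimal isomorphism between $T$ and $T'$ extends to a graph isomorphism that preserves tags. Use it to match walks. The attribute difference at a leaf of $T$ is then counted once for each walk of length at most $2h$ ending at that leaf. We count these walks in reverse.

There are at most $2\cdot4^h$ patterns of steps toward and away from $o$. A step toward $o$ is forced, and a step away has at most $2b$ choices. The leaf is at maximal distance from $o$, so at most $h$ of the steps go away from $o$. There are thus at most $2\cdot4^h(2b)^h$ walks, which gives the upper bound in (5).

Choose $M$ larger than all these upper bounds. An optimal matching must then preserve tags. In particular, it matches the $b^h$ vertices of the last layer among themselves. In the computation tree of such a vertex, the walks with strictly decreasing tags go straight to $o$ and then trace out a copy of $T$. The matching restricts to an isomorphism between this copy and a copy of $T'$, which costs at least $d(T,T')$. This gives the lower bound in (5).

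By (5), an embedding of $\mathrm{TMD}_{2h}$ with distortion $D$ embeds the family of trees with distortion at most $2\cdot8^hD$. Lemma 5.4 gives $2\cdot8^hD\ge((\log b)/200)^h$, which proves (c). ∎
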